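# On the Minimax Convergence Rate of Meta Reinforcement Learning with Personalized Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pMeta-RL algorithm of Wang et al. learns a meta Q-table and $N$ personalized Q-tables, coupled by a penalty of strength $\lambda$. Its convergence theorem bounds a residual up to an error floor and gives no sample complexity. This paper determines the optimal statistical rate of the problem up to logarithmic factors. With $S$ states, $A$ actions, effective horizon $H$, and $n$ samples per task and state-action pair, pMeta-RL with experience replay learns all the tables with maximum error
$$\widetilde O\left(\sqrt{\frac{H^3}{n}\left(\frac1N+\frac{\min\{1+\lambda,\,H,\,SA\}}{(1+\lambda)^2}\right)}\right),$$
for every $\lambda>0$ and arbitrarily different tasks. A lower bound for all estimators matches this rate, capped at $H$, once each task has drawn $H$ samples in total. Hence the speedup from collaboration grows linearly in $1+\lambda$, then quadratically, until it saturates at $N$. We also prove faster convergence in the number of rounds, a sharp bound on the distance between the personalized and meta tables, and a guarantee for a model-free variant.

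## I. Introduction

Reinforcement learning (RL) needs many samples, and meta-RL seeks to spread this cost over related tasks. One shared policy can serve dissimilar tasks poorly. Wang et al. [1] therefore introduced pMeta-RL, in which each task keeps its own Q-table and is pulled toward a common one.

Their main result [1, Theorem 2] concerns a residual $G$, written there as $\nabla\mathcal L$. Suppose that $\lambda^2>8$, task diversity is bounded, and each personalized subproblem is solved to accuracy $\delta$. Part (a) bounds the squared residual, averaged over $C$ rounds, by $O(C^{-1/2}+\lambda^2\delta^2)$. Part (b) bounds the distance between the personalized and meta tables by a quantity that stays positive even for identical tasks.

The number of samples needed to reach accuracy $\delta$ is not quantified in [1]. The theorem therefore leaves open how much a task gains from the data of the others. We answer this question with matching upper and lower bounds.

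### A. Main Contributions

First, we show that the last iterate of pMeta-RL approaches a unique solution in the maximum norm, for every $\lambda>0$. With exact subproblem solutions, the squared residual decays geometrically for one local step, and as $\widetilde O(C^{-2})$ for several. We also replace part (b) by a bound that is attained with equality (Theorem 1).

Second, as our main result, we find the minimax error jointly in $n,N,\lambda,H,S,A$, up to logarithms (Theorems 2 and 3). The optimal speedup over single-task learning is of order
$$\min\left\{N,\ \max\left\{1+\lambda,\ \frac{(1+\lambda)^2}{\min\{H,SA\}}\right\}\right\}.\tag{1}$$
It is achieved without sharing transitions. The lower bound holds even for an estimator that sees all the data and outputs only the meta table, although that table is an average over all $N$ tasks.

Finally, we give a variance-reduced version that stores no transitions. For accuracies $\varepsilon\le1$, it has the same sample complexity up to logarithms and an additive $\widetilde O(H)$ (Theorem 4).

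## II. Related Works

### A. Meta Reinforcement Learning

The closest work is [1], whose proximal structure parallels the supervised method pFedMe [2]. Later analyses treat policy-gradient objectives, based on Moreau envelopes [3] or on federated model-agnostic meta-learning [4]. They establish approximate stationarity for those objectives. We know of no earlier finite-sample upper or lower bound for the coupled Bellman equations of [1].

### B. Federated Reinforcement Learning

For identical tasks, federated Q-learning has linear speedup [5]. Salgia and Chi [6] attain the optimal $\widetilde O(H^3/(N\varepsilon^2))$ samples per task and pair. They also use overestimation bias to prove communication lower bounds for a class of Q-learning algorithms.

For different tasks, [7] and [8] learn the Q-function of the averaged environment, with $\widetilde O(H^5/(N\varepsilon^2))$ samples in [8]. This is the limit $\lambda\to\infty$ of our problem. The drift term in Theorem 1 is the analogue of theirs.

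Personalized speedups are known for linear problems with a shared representation [9] or similar agents [10], [11]. In particular, [11] mixes local and averaged updates. These works target each agent's uncoupled solution. Our target is the coupled, nonlinear solution of [1], and the tasks need not be similar.

### C. Minimax Estimation

The single-task rate $\sqrt{H^3/n}$ and the total-variance method are due to Azar et al. [12]. See [13], [14] for the full accuracy range, and [15] for self-bounding variance arguments. We borrow variance reduction from [16], [17], and moment matching for nonsmooth functionals from [18], [19].

The new ingredients here are a task-switching description of pMeta-RL, a variance bound that exploits its structure, and a family of tasks on which that bound is tight.

## III. Problem Formulation

### A. Preliminaries

As in the proofs of [1], the $N$ tasks share $S$ states, $A$ actions and a discount $\gamma\in(0,1)$. Task $i$ has a known reward $r_i\in[0,1]$ and an unknown kernel $P_i$. We write $z=(s,a)$, $\operatorname{avg}_i=\frac1N\sum_i$, and $\|\cdot\|$ for the maximum norm. The Bellman operator of task $i$ is
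$$T_iQ=r_i+\gamma P_iV_Q,\qquad V_Q(s)=\max_aQ(s,a).$$

Each task draws $n$ next states at every pair $z$, and all draws are independent. Hats denote the resulting empirical kernels and operators. Throughout,
$$H=\frac1{1-\gamma},\qquad p=\frac1{1+\lambda},\qquad \mu=\frac{1+\lambda}{1+\lambda H}\in\Big[\frac1H,1\Big],$$
$$m=\min\{1+\lambda,H,SA\},\qquad \Gamma=\frac1N+p^2m.$$

We measure task diversity by the following quantities, on which we place no restriction:
$$\sigma_{ij}=\|r_i-r_j\|+\gamma H\max_z\mathrm{TV}\big(P_i(\cdot|z),P_j(\cdot|z)\big),\qquad \sigma_i=\operatorname{avg}_j\sigma_{ij},\qquad \sigma=\operatorname{avg}_i\sigma_i.$$

### B. The Personalized Meta-RL Solution

We use the equations analyzed in the appendix of [1].

**Definition 1 (Meta and personalized tables).** Let $J_i(Q)$ be the fixed point of the contraction $X\mapsto pT_iX+(1-p)Q$, and let
$$G(Q)=\lambda\big(Q-\operatorname{avg}_iJ_i(Q)\big).$$
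The *meta table* $Q^*$ is the zero of $G$. The *personalized tables* are $Q_i^*=J_i(Q^*)$.

**Definition 2 (Switching MDP).** Put $w_{ij}=p\mathbb 1\{i=j\}+(1-p)/N$. The switching Markov decision process (MDP) has states $(i,s)$, discount $\gamma$, and
$$\mathbf r(i,z)=\sum_jw_{ij}r_j(z),\qquad \mathbf P(j,s'\mid i,z)=w_{ij}P_j(s'|z).$$

After each action, the task label is kept with probability $p$ and is otherwise redrawn uniformly. Lemma 1 shows that $Q^*$ exists and is unique, and that $X^*=(Q_i^*)_{i\le N}$ is the optimal Q-function of this MDP. We write $V^*=(V_i^*)_{i\le N}$ for its optimal value.

## IV. Proposed Algorithms

### A. Personalized Value Iteration

We begin with the outer iteration of [1], unchanged.

> **Algorithm 1 (pMeta-RL).** For $c=0,\dots,C-1$:
>
> 1. Each task sets $Y_{i,0}=Q_c$.
> 2. For $t=0,\dots,R-1$, it computes $X_{i,t}$ with $\|X_{i,t}-J_i(Y_{i,t})\|\le\delta$ and sets $Y_{i,t+1}=Y_{i,t}+\eta\lambda(X_{i,t}-Y_{i,t})$.
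> 3. The server sets $Q_{c+1}=(1-\beta)Q_c+\beta\operatorname{avg}_iY_{i,R}$.
>
> Output $Q_C$ and tables $X_i$ with $\|X_i-J_i(Q_C)\|\le\delta$.

**Theorem 1.** *Let $\lambda,\eta,\beta>0$ and $\tau=\eta\lambda p$, and suppose $\max\{1,\beta\}\tau R\le1$. Put $E_c=\|Q_c-Q^*\|$.*

*(a) We have $\|G(Q_C)\|\le2(1-p)E_C$ and*
$$E_C\le e^{-\beta\tau R\mu C/2}E_0+(R-1)\tau H\sigma+2(1+\lambda H)\delta.$$

*(b) Every task satisfies $\|X_i-Q_i^*\|\le E_C+\delta$ and*
$$\|X_i-Q_C\|\le\frac{\sigma_i}{\lambda+1-\gamma}+2pE_C+\delta.$$

**Remark 1.** Let $\delta=0$. For $R=1$, convergence is geometric whatever the diversity. For $R>1$ and large $C$, the choice $\beta\tau R=2\log C/(\mu C)$ gives $\|G(Q_C)\|^2=O(C^{-2}\log^2C)$. The first term in (b) vanishes for identical tasks, and by Lemma 1 its constant cannot be reduced.

**Remark 2.** Our coefficient of $\delta$ depends on $H$, whereas the floor $3\lambda^2\delta^2$ stated in [1] does not. If only $\delta$-accuracy is assumed, some dependence on $H$ is necessary. Appendix H gives an example whose residual stays at $\Omega(\lambda\delta\sqrt H)$. In that example $G$ is not the gradient of any function, so we do not use the descent argument of [1].

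### B. Theoretical Analysis of the Sample Complexity

*pMeta-RL with replay* is Algorithm 1 run on the empirical tasks, with $Q_0=0$ and $R=\beta=\tau=1$. Each subproblem with input $Y$ is solved by $K\ge1$ sweeps of
$$X\leftarrow p\widehat T_iX+(1-p)Y,\qquad\text{starting from }X=Y.\tag{2}$$
This is the personalized update of [1], averaged over the task's stored samples.

**Theorem 2 (Upper bound).** *For all tasks, $\lambda>0$, $n\ge1$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$, pMeta-RL with replay satisfies*
$$\max\Big\{\|Q_C-Q^*\|,\ \max_i\|X_i-Q_i^*\|\Big\}\le95\sqrt{\frac{H^3\Gamma}{n}\log\frac{12NSA}{\alpha}}+He^{-\mu C/2}+3H^2(\gamma p)^{K-1}.$$

The last two terms decay geometrically and cost no further samples.

**Theorem 3 (Lower bound).** *There is an absolute constant $c_0>0$ with the following property. Let $\gamma\ge1/2$, $S\ge3$, $A\ge2$, $N\ge1$, $\lambda>0$ and $nSA\ge H$. For every estimator $\widetilde Q$ based on the samples of all tasks, there are tasks for which*
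$$\Pr\left(\|\widetilde Q-Q^*\|\ge\frac{c_0}{\log^2(eN)}\min\Big\{H,\sqrt{H^3\Gamma/n}\Big\}\right)\ge\frac14.$$

**Remark 3.** Error $H$ is trivially attainable, so the minimax error is $\min\{H,\sqrt{H^3\Gamma/n}\}$ up to logarithms. The same holds for the personalized tables, since $Q^*=\operatorname{avg}_iQ_i^*$. The speedup $1/\Gamma$ is within a factor two of (1). Up to logarithms, linear speedup is therefore possible exactly when
$$1+\lambda\gtrsim\min\big\{N,\sqrt{NH},\sqrt{NSA}\big\}.$$

**Remark 4.** The rate has the following interpretation. A task's own sampling noise enters its table with weight $p$. Maximizing over actions turns this noise into a bias that does not average out across tasks. Theorem 3 shows that no debiasing method gains more than logarithmic factors in the worst case.

### C. Model-Free Personalized Meta-RL

Replay can be replaced by variance reduction. The following algorithm keeps $O(SA)$ numbers per task, because each product $\widehat P_if$ is a running average.

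> **Algorithm 2.** Start from $X_i=0$ and repeat for $M_0$ epochs:
>
> 1. Each task sets $\bar V_i=V_{X_i}$ and $Z_i=r_i+\gamma\widehat P_i\bar V_i$, using $n_0$ fresh samples per pair.
> 2. For $c=0,\dots,C_0-1$:
>    - each task forms $Y_i=Z_i+\gamma\widehat P_i^{\,c}(V_{X_i}-\bar V_i)$, using $n_1$ fresh samples per pair;
>    - the server returns $Q=\operatorname{avg}_iY_i$;
>    - each task sets $X_i=pY_i+(1-p)Q$.

**Theorem 4.** *Let $\varepsilon\in(0,1]$ and $\alpha\in(0,1)$. Set $M_0=\lceil\log_2(2H/\varepsilon)\rceil$, $C_0=\lceil2H\rceil$, $L=\log(12NSAM_0(C_0+2)/\alpha)$, and*
$$n_0=\lceil600^2H^3\Gamma L/\varepsilon^2\rceil,\qquad n_1=\lceil288H^2\Gamma L\rceil.$$
*With probability at least $1-\alpha$, Algorithm 2 ends with $\|Q-Q^*\|\le\varepsilon$ and $\max_i\|X_i-Q_i^*\|\le\varepsilon$. It uses $\widetilde O(H^3\Gamma/\varepsilon^2+H)$ samples per task and pair.*

## V. Conclusions

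Tabular pMeta-RL solves an MDP with randomly switching tasks, and with replay it does so at the minimax rate up to logarithms. Formula (1) quantifies the statistical gain from stronger coupling, and Theorem 1(b) bounds how much personalization remains. Our results concern Q-tables under synchronous sampling. The exact logarithmic factors, the regime $nSA<H$, and learning from trajectories remain open.

## Appendix: Proof of Main Theorems

### A. Some Useful Results

Besides Hoeffding's inequality, we use the following facts.

**Proposition 1** (Bernstein's inequality [20]). *Let $\xi_l$ be independent centered Euclidean vectors with $\|\xi_l\|_2\le B$ and $\sum_l\mathbb E\|\xi_l\|_2^2\le v$. With probability at least $1-2e^{-L}$,*
$$\Big\|\sum_l\xi_l\Big\|_2\le\sqrt{2vL}+\tfrac23BL.$$

**Proposition 2** ([21]). *Let $Z_l\ge0$ be independent. With probability at least $1-e^{-L}$,*
$$\sum_lZ_l\ge\sum_l\mathbb EZ_l-\Big(2L\sum_l\mathbb EZ_l^2\Big)^{1/2}.$$

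**Proposition 3** ([19, Lemma 1]). *For every even $k\ge2$, there are symmetric probability measures $\nu_0,\nu_1$ on $[-1,1]$ whose moments agree through order $k$ and for which*
$$\Delta:=\int t_+\,d\nu_1-\int t_+\,d\nu_0\ge c_1/k,$$
*where $c_1>0$ is absolute.*

The cited lemma is stated for $|t|=2t_+-t$. It identifies $\Delta$ with the error of the best uniform degree-$k$ approximation of $|t|$, which has order $1/k$ by Bernstein's theorem.

### B. Some Important Lemmas

**Lemma 1.** *Let $F_i=T_i\circ J_i$.*

1. *$J_i$ is nonexpansive, $F_i$ is $(1-\mu)$-Lipschitz, and $J_i(Q)-Q=p(F_i(Q)-Q)$.*
2. *$G$ has a unique zero $Q^*$, and $\|G(Q)\|\le2(1-p)\|Q-Q^*\|$.*
3. *$Q^*=\operatorname{avg}_iQ_i^*=\operatorname{avg}_iT_iQ_i^*$, and $X^*$ is the optimal Q-function of the switching MDP. In particular, its entries lie in $[0,H]$.*
4. *$\|Q_i^*-Q^*\|\le\sigma_i/(\lambda+1-\gamma)$, with equality when $N=2$ and $S=A=1$.*

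**Lemma 2.** *Let $y_1,\dots,y_k\in[0,H]$ be independent, with average $\bar y$. Put*
$$e=\bar y-\mathbb E\bar y,\qquad v=\frac1k\sum_l\mathbb E(y_l-\mathbb E\bar y)^2,\qquad \hat v=\frac1k\sum_l(y_l-\bar y)^2.$$
*With probability at least $1-5e^{-L}$, for both $v'\in\{v,\hat v\}$,*
$$|e|\le H\sqrt{\frac L{2k}},\qquad v\le2v'+\frac{3H^2L}k,\qquad |e|\le2\sqrt{\frac{v'L}k}+\frac{4HL}k.$$

The next lemma is the core of the upper bounds. Let $\widehat{\mathbf P}$ be the switching kernel built from the $\widehat P_i$.

**Lemma 3.** *Let $L>0$ and suppose $b:=\sqrt{H\Gamma L/n}\le1$. For $\mathbf P'\in\{\mathbf P,\widehat{\mathbf P}\}$, let $X'$ be the optimal Q-function of the MDP with kernel $\mathbf P'$ and reward*
$$\mathbf r'=\mathbf r+\gamma(\widehat{\mathbf P}-\mathbf P')V^*.$$
*With probability at least $1-12NSAe^{-L}$, both choices satisfy $\|X'-X^*\|\le95Hb$.*

### C. Proof of Theorem 1

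Let $h_i=F_i(Q^*)-Q^*=(1+\lambda)(Q_i^*-Q^*)$. By Lemma 1, $\operatorname{avg}_ih_i=0$ and $\|h_i\|\le\mu H\sigma_i$.

Fix a round $c$, and put $D_{i,t}=Y_{i,t}-Q^*$ and $\delta'=(1+\lambda)\delta$. By Lemma 1(1), a local step reads
$$D_{i,t+1}=(1-\tau)D_{i,t}+\tau h_i+\tau u_{i,t},\qquad\|u_{i,t}\|\le(1-\mu)\|D_{i,t}\|+\delta'.$$
Induction gives $\|D_{i,t}\|\le E_c+t\tau(\|h_i\|+\delta')$. Since $\tau R\le1$, for $t<R$ we get
$$\operatorname{avg}_i\|u_{i,t}\|\le(1-\mu)E_c+\mu B,\qquad B:=(R-1)\tau H\sigma+2\delta'/\mu.$$

Let $\kappa=1-(1-\tau)^R$, which lies in $[\tau R/2,\tau R]$. When we unroll the recursion and average over tasks, the $h_i$ cancel:
$$Q_{c+1}-Q^*=(1-\beta\kappa)(Q_c-Q^*)+\beta\sum_{t<R}\tau(1-\tau)^{R-1-t}\operatorname{avg}_iu_{i,t}.$$
The weights in the sum add up to $\kappa$, and $\beta\kappa\le1$. Therefore
$$E_{c+1}\le(1-\beta\kappa\mu)E_c+\beta\kappa\mu B.$$
Iterating and using $\delta'/\mu=(1+\lambda H)\delta$ gives the bound on $E_C$. The residual bound is Lemma 1(2).

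Part (b) follows from Lemma 1(4), because $J_i$ is nonexpansive and $Q\mapsto J_i(Q)-Q$ is $2p$-Lipschitz. ∎

### D. Proof of Theorem 2

Take $L=\log(12NSA/\alpha)$ and $b=\sqrt{H\Gamma L/n}$. By Lemma 1(3), the personalized tables $\widehat X^*$ of the empirical tasks form the optimal Q-function for $(\widehat{\mathbf P},\mathbf r)$.

If $b\le1$, Lemma 3 gives $\|\widehat X^*-X^*\|\le95Hb$ with probability at least $1-\alpha$. If $b>1$, this holds because both tables lie in $[0,H]$. Averaging gives the same bound for the meta table.

It remains to bound the optimization error. With $R=\beta=\tau=1$, we have $Q_{c+1}=\operatorname{avg}_i\widehat T_iX_i^{(K-1)}$, where $X_i^{(K-1)}$ is the result of $K-1$ sweeps of (2). Hence all iterates stay in $[0,H]$, and we may take $\delta=(\gamma p)^KH$. Theorem 1, applied to the empirical tasks, bounds the distance of each output from its empirical solution by
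$$He^{-\mu C/2}+(3+2\lambda H)H(\gamma p)^K\le He^{-\mu C/2}+3H^2(\gamma p)^{K-1}.\qquad∎$$

### E. Proof of Theorem 3

Write $\ell=\log(eN)$. The symbol $\gtrsim$ hides positive absolute constants.

**The tasks.** There are two absorbing states, $\oplus$ with reward $1$ and $\ominus$ with reward $0$. The other $S-2$ states are *live* and have reward $1/2$. One action is called *safe*.

Choose $M\le\min\{N,(S-2)(A-1)\}$ distinct pairs, each made of a live state and a non-safe action. Split the tasks into $M$ groups of size at most $2N/M$, and assign one pair to each group. Denote the pair of task $i$ by $z_i=(s_i,a_i)$.

Fix $q,h\in(0,1]$ and $\theta\in[-1,1]^N$. From any live pair other than $z_i$, task $i$ moves to $s_i$. From $z_i$, its transition probabilities are
$$P_i(\oplus|z_i)=\frac{q(1+h\theta_i)}2,\qquad P_i(\ominus|z_i)=\frac{q(1-h\theta_i)}2,\qquad P_i(s_i|z_i)=1-q.$$

The absorbing states have values $H$ and $0$. Put
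$$U_i=V_i^*(s_i)-H/2,\qquad \bar U=\operatorname{avg}_iU_i,\qquad\omega=\gamma qhH/2,\qquad y_i=\omega\theta_i-\gamma qU_i,$$
and let $Y(z)=\operatorname{avg}_jy_j\mathbb 1\{z_j=z\}$. For live $z$, direct calculation and Lemma 1(3) give
$$T_iQ_i^*(z)=H/2+\gamma U_i+y_i\mathbb 1\{z=z_i\},\qquad Q^*(z)=H/2+\gamma\bar U+Y(z).$$
Maximizing $Q_i^*=pT_iQ_i^*+(1-p)Q^*$ over the actions at $s_i$ yields
$$U_i=\gamma pU_i+\gamma(1-p)\bar U+\varphi_i,\qquad\varphi_i=\max_a\big[py_i\mathbb 1\{a=a_i\}+(1-p)Y(s_i,a)\big].\tag{3}$$
Averaging over $i$ gives $\bar U=H\operatorname{avg}_i\varphi_i$. For a live pair $z_0$ with the safe action, it follows that
$$Q^*(z_0)=H/2+\gamma\bar U=H/2+\gamma H\operatorname{avg}_i\varphi_i.\tag{4}$$

Let $C_1\ge1$ be a large absolute constant, fixed in Step 2 below.

**Case 1: $Np^2m<C_1\ell^4$.** Take $M=1$, $q=1/H$ and $h=\min\{1,\sqrt{H/(2nN)}\}$. We compare $\theta\equiv0$ with $\theta\equiv1$. In each instance the tasks are identical, so $Q^*$ is their common optimal Q-function.

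For $\theta\equiv0$ we have $Q^*(z_0)=H/2$. For $\theta\equiv1$, always playing $a_1$ shows that
$$\bar U\ge\frac{\omega}{1-\gamma+\gamma q}\ge\frac{\gamma hH}4,$$
so $Q^*(z_0)\ge H/2+hH/16$.

The $\chi^2$-divergence of the second data law from the first is $(1+qh^2)^{nN}-1\le e^{1/2}-1<1$. Their total variation distance is thus at most $1/2$. Hence, on one of the two instances, any estimator errs by at least $hH/32$ with probability at least $1/4$. Since $1/N\ge\Gamma/(1+C_1\ell^4)$, the claim follows.

**Case 2: $Np^2m\ge C_1\ell^4$.** Here $\Gamma\le2p^2m$. Since $pm\le1$, we also have $N\ge C_1\ell^4m$.

Let $k$ be the least even integer with $k!\ge16N^2$, so that $k=O(\ell)$. Take $\nu_0,\nu_1$ and $\Delta\gtrsim1/\ell$ from Proposition 3, and set
$$M=\min\{\lfloor m\rfloor,(S-2)(A-1)\},\qquad\chi=\frac\Delta{56},\qquad q=\frac{\chi M}H,\qquad h=\min\Big\{1,\sqrt{\frac H{nm}}\Big\}.$$
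Then $m/6\le M\le m\le N$, $p\le1/M$, $q\le1$ and $nqh^2\le1$.

*Step 1: the meta table encodes $\operatorname{avg}_i(\theta_i)_+$.* Suppose that
$$\Big|\sum_{j\in I}\theta_j\Big|\le\chi pN\quad\text{for every group }I.\tag{5}$$
Let $u=\max_i|U_i|$. Then $|Y(z)|\le\chi p\omega+2qu/M$ for all live $z$. Because the safe action is available, $\max_a\theta_i\mathbb 1\{a=a_i\}=(\theta_i)_+$. Hence
$$|\varphi_i-p\omega(\theta_i)_+|\le pqu+\chi p\omega+2qu/M\le\chi p\omega+3\chi u/H.$$
By (3),
$$u/H\le\max_i|\varphi_i|\le(1+\chi)p\omega+3\chi u/H.$$
As $\chi\le1/7$, this gives $u/H\le2p\omega$. Therefore $|\varphi_i-p\omega(\theta_i)_+|\le7\chi p\omega$, and (4) yields
$$\left|\frac{Q^*(z_0)-H/2}{\gamma Hp\omega}-\operatorname{avg}_i(\theta_i)_+\right|\le\frac\Delta8.\tag{6}$$

*Step 2: the two priors separate the meta table.* For $j\in\{0,1\}$, draw the $\theta_i$ independently from $\nu_j$. They are centered, so by Hoeffding's inequality (5) fails with probability at most $2M\exp(-NM\chi^2p^2/4)$. By Chebyshev's inequality,
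$$\Pr\Big(\Big|\operatorname{avg}_i(\theta_i)_+-\int t_+\,d\nu_j\Big|>\frac\Delta8\Big)\le\frac{16}{N\Delta^2}.$$
We have $M\le N$, $NM\chi^2p^2\gtrsim C_1\ell^2$ and $N\Delta^2\gtrsim C_1$. Fix $C_1$ so that both failure probabilities are at most $1/16$. Then, with probability at least $7/8$, the ratio in (6) lies within $\Delta/4$ of $\int t_+\,d\nu_j$.

*Step 3: the data do not separate the priors.* For task $i$, only the $n$ samples at $z_i$ depend on $\theta_i$. Encode the outcomes $\oplus,\ominus,s_i$ as $x_l=1,-1,0$. The likelihood ratio with respect to $\theta_i=0$ is $\prod_{l\le n}(1+h\theta_ix_l)$. Its average under $\nu_j$ is
$$f_j=\sum_{I\subseteq[n]}h^{|I|}\Big(\int t^{|I|}d\nu_j\Big)\prod_{l\in I}x_l.$$

Under $\theta_i=0$, these products are orthogonal and have second moments $q^{|I|}$. The moments of the two priors agree through order $k$, and by symmetry all their moments differ by at most one. Thus
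$$\mathbb E_0(f_1-f_0)^2\le\sum_{d>k}\binom nd(qh^2)^d\le\sum_{d>k}\frac1{d!}\le\frac1{k!}.$$
The tasks are independent under each prior. By Cauchy–Schwarz and subadditivity, the two laws of the full data are within total variation $N/(2\sqrt{k!})\le1/8$.

*Step 4: conclusion.* Given $\widetilde Q$, form the ratio in (6) with $\widetilde Q$ in place of $Q^*$, and guess the $j$ for which $\int t_+\,d\nu_j$ is nearer. On the event of Step 2, the guess is correct whenever $\|\widetilde Q-Q^*\|<\gamma Hp\omega\Delta/4$.

By Step 3, the two error probabilities of any test sum to at least $7/8$. So under one of the priors, and hence for some fixed $\theta$, with probability at least $(7/8-2/8)/2>1/4$,
$$\|\widetilde Q-Q^*\|\ge\frac{\gamma Hp\omega\Delta}4=\frac{\gamma^2\chi\Delta}{8}\,pMHh\gtrsim\frac{pmHh}{\ell^2}.$$

If $nm\ge H$, then $pmHh=\sqrt{H^3p^2m/n}\ge\sqrt{H^3\Gamma/(2n)}$. Otherwise $m<H/n\le\min\{H,SA\}$. In that case $m=1+\lambda$ and $h=1$, so $pmHh=H$. ∎

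### F. Proof of Theorem 4

Condition on the start of an epoch. Let $X^c$ be the stacked personalized tables after $c$ inner steps, let $V^c$ be their values, and put $E=\|X^0-X^*\|$.

Let $X'$ be the fixed point of the $\gamma$-contraction
$$\mathcal T'X=\mathbf r+\gamma(\widehat{\mathbf P}-\mathbf P)V^*+\gamma\mathbf PV_X.$$
Lemma 3, with $\mathbf P'=\mathbf P$ and $n=n_0$, gives $\|X'-X^*\|\le\varepsilon/6$. The inner update can be written as
$$X^{c+1}=\mathcal T'X^c+\gamma(\widehat{\mathbf P}-\mathbf P)(V^0-V^*)+\gamma(\widehat{\mathbf P}^{\,c}-\mathbf P)(V^c-V^0).$$

Each of the last two terms applies at least $n_1$ samples per pair to a vector $f$ that was fixed before those samples were drawn. We have $\sum_jw_{ij}^2\le p^2+1/N\le\Gamma$. So, except with probability $2NSAe^{-L}$, Hoeffding's inequality bounds such a term by
$$\|f\|\sqrt{2\Gamma L/n_1}\le\frac{\|f\|}{12H}.$$
By the choice of $L$, all these events and those of Lemma 3 hold in every epoch with probability at least $1-\alpha$.

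Put $D=E+\varepsilon/6$, so that $\|X^0-X'\|\le D$. Whenever $\|X^c-X'\|\le D$, we have $\|V^c-V^0\|\le2D$, and therefore
$$\|X^{c+1}-X'\|\le\gamma\|X^c-X'\|+\frac D{4H}.$$
By induction, $\|X^c-X'\|\le\gamma^cD+(1-\gamma^c)D/4$. This is at most $D/2$ when $c=C_0$.

An epoch thus replaces $E$ by at most $E/2+\varepsilon/4$. After $M_0$ epochs, the error is at most $2^{-M_0}H+\varepsilon/2\le\varepsilon$. The bound for the meta table follows from $Q=\operatorname{avg}_iX_i$. The number of samples per task and pair is $M_0(n_0+C_0n_1)$. ∎

### G. Proof of Important Lemmas

#### 1) Proof of Lemma 1

The equation $J_i(Q)=pT_iJ_i(Q)+(1-p)Q$ gives the identity in part 1. It also shows that $J_i$ has Lipschitz constant at most
$$\frac{1-p}{1-\gamma p}=\frac{\lambda}{\lambda+1-\gamma}.$$
Multiplying this constant by $\gamma$ gives $1-\mu$.

Part 2 follows because $G(Q)=(1-p)(Q-\operatorname{avg}_iF_i(Q))$ and $\operatorname{avg}_iF_i$ is a contraction.

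The equation $G(Q^*)=0$ gives both expressions for $Q^*$ in part 3. Substituting the second into $Q_i^*=pT_iQ_i^*+(1-p)Q^*$ gives $Q_i^*=\sum_jw_{ij}T_jQ_j^*$. This is the Bellman optimality equation of the switching MDP.

Finally, since $V_j^*\in[0,H]$,
$$\|Q_i^*-Q_j^*\|=p\|T_iQ_i^*-T_jQ_j^*\|\le p\sigma_{ij}+\gamma p\|Q_i^*-Q_j^*\|.$$
Rearranging and averaging over $j$ proves the inequality in part 4. When $S=A=1$, we have exactly $Q_1^*-Q_2^*=(r_1-r_2)/(\lambda+1-\gamma)$, which gives the equality for $N=2$. ∎

#### 2) Proof of Lemma 2

The first bound is Hoeffding's inequality. Proposition 2, applied to $Z_l=(y_l-\mathbb E\bar y)^2\le H^2$, gives
$$\hat v+e^2\ge v-\sqrt{2H^2vL/k}\ge v/2-H^2L/k.$$
Together with the first bound, this proves the second for $v'=\hat v$. For $v'=v$ the second bound is trivial.

Proposition 1 gives $|e|\le\sqrt{2vL/k}+2HL/(3k)$. Substituting the second bound and using $\sqrt6+2/3\le4$ proves the third. ∎

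#### 3) Proof of Lemma 3

Write $V=V^*$ and $\rho=\sqrt{\Gamma L/n}$, so that $b=\rho\sqrt H$. Define
$$e_i=(\widehat P_i-P_i)V_i^*,\qquad\bar e=\operatorname{avg}_ie_i,\qquad \xi=(\widehat{\mathbf P}-\mathbf P)V.$$
Then $\xi(i,z)=pe_i(z)+(1-p)\bar e(z)$.

Let $P_i'$ be the task kernels underlying $\mathbf P'$. We use three variances:

- $v_i(z)$, the variance of $V_i^*(s')$ for $s'\sim P_i'(\cdot|z)$;
- $u(z)$, the variance of $V_j^*(s')$ for uniform $j$ and $s'\sim P_j'(\cdot|z)$;
- $W(i,z)$, the variance of $V$ under $\mathbf P'(\cdot|i,z)$.

The third law is a mixture of the first two, so
$$W\ge pv_i+(1-p)u.\tag{7}$$

*Step 1: concentration.* Fix $z$. Apply Lemma 2 to the $n$ samples of each task, and to the $nN$ pooled samples. This gives
$$|e_i|\le\min\Big\{H\sqrt{\tfrac L{2n}},\ 2\sqrt{\tfrac{v_iL}n}+\tfrac{4HL}n\Big\},\qquad|\bar e|\le\min\Big\{H\sqrt{\tfrac L{2nN}},\ 2\sqrt{\tfrac{uL}{nN}}+\tfrac{4HL}{nN}\Big\}.\tag{8}$$

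The vector $(e_i(z))_i/\sqrt N$ is a sum of $nN$ independent centered vectors of norm at most $H/(n\sqrt N)$. Their total variance is at most $1/n$ times the true pooled variance. By Lemma 2, that pooled variance is at most $2u+3H^2L/(nN)$. Proposition 1 therefore gives
$$\tilde e(z):=\big(\operatorname{avg}_ie_i(z)^2\big)^{1/2}\le2\sqrt{\frac{u(z)L}n}+\frac{4HL}{n\sqrt N}.\tag{9}$$

These bounds hold for all $i$, all $z$ and both choices of $\mathbf P'$, except with probability $(5N+7)SAe^{-L}\le12NSAe^{-L}$. The rest of the proof is deterministic on this event, so it also covers policies that depend on the data.

*Step 2: the noise along a trajectory.* Fix a stationary policy $\pi$ and an initial state $x_0$ of the switching MDP. Let
$$d(i,z)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(i_t=i,z_t=z)$$
be the occupancy measure under $\mathbf P'$, and put $\overline W=\mathbb E_dW$. We claim that
$$\mathbb E_d|\xi|\le5\rho\sqrt{\overline W}+14b.\tag{10}$$

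By (7), (8), Jensen's inequality and $1/N\le\Gamma$,
$$(1-p)\mathbb E_d|\bar e|\le2\rho\sqrt{\overline W}+4b^2.$$
Since $b^2\le b$, it suffices to show that $p\mathbb E_d|e_i|\le3\rho\sqrt{\overline W}+10b$. There are three cases.

(i) Suppose $m=1+\lambda$ or $p>1/2$. Then $p\le2\Gamma$, and (7) and (8) give
$$p\mathbb E_d|e_i|\le2\sqrt2\,\rho\sqrt{\overline W}+8b^2.$$

(ii) Suppose $m=H$. Then (8) gives $p|e_i|\le pH\sqrt{L/n}\le b$.

(iii) Suppose $m=SA$ and $p\le1/2$. Split $d=d_0+d_1$ according to whether the label has been redrawn yet.

The part $d_0$, before the first redraw, has mass $(1-\gamma)/(1-\gamma p)\le2/H$. By (8), it contributes at most $2p\sqrt{L/n}\le2b$.

The label process does not depend on states or actions, and its law is uniform after a redraw. Hence $d_1(i,z)\le1/N$. Writing $d(z)=\sum_id(i,z)$ and applying Cauchy–Schwarz twice,
$$\sum_{i,z}d_1(i,z)|e_i(z)|\le\sum_z\sqrt{d(z)}\,\tilde e(z)\le\sqrt{SA}\,\big(\mathbb E_d\tilde e^2\big)^{1/2}.$$
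By (7), $u\le2W$. Using (9) and Minkowski's inequality, the contribution of $d_1$ is at most
$$p\sqrt{SA}\left(2\sqrt{\frac{2\overline WL}n}+\frac{4HL}{n\sqrt N}\right)\le2\sqrt2\,\rho\sqrt{\overline W}+2b^2.$$
The last step uses $p^2SA\le\Gamma$ and $2p\sqrt{SA/N}\le\Gamma$. This proves (10).

*Step 3: total variance.* Let $g(i,s,a)=V_i^*(s)-Q_i^*(s,a)\ge0$. Put $\bar g=\mathbb E_dg$ and $B=\gamma\mathbb E_d|\xi|$. The Bellman equation gives
$$V-\gamma\mathbf P'V=\mathbf r'+g-\gamma\xi=\mathbf r+g+\gamma(\mathbf P-\mathbf P')V\le1+g+\gamma|\xi|.\tag{11}$$

For any function $f$ of the state, telescoping gives $\mathbb E_d[f-\gamma\mathbf P'f]=f(x_0)/H$. Let $V'^{\pi}$ be the value of $\pi$ in the MDP $(\mathbf P',\mathbf r')$. Taking $f=V$ and using (11), we obtain
$$V'^{\pi}(x_0)-V(x_0)=H\,\mathbb E_d[\gamma\xi-g].\tag{12}$$

Next, $W=\mathbf P'(V^2)-(\mathbf P'V)^2$, so
$$\gamma W\le\big(\gamma\mathbf P'(V^2)-V^2\big)+(V-\gamma\mathbf P'V)(V+\gamma\mathbf P'V).$$
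Taking $f=V^2$ shows that the first bracket has nonpositive mean under $d$. Since $0\le V+\gamma\mathbf P'V\le2H$, (11) gives
$$\gamma\overline W\le2H(1+\bar g+B).$$

Substituting into (10), and using $\sqrt{1+x}\le1+\sqrt x$ and the AM–GM inequality,
$$B\le5\sqrt2\,b\sqrt{1+\bar g+B}+14b\le22b+25b^2+\frac{\bar g+B}2.$$
Hence $B-\bar g\le94b$ for every $\pi$ and $x_0$.

*Step 4: conclusion.* By (12), $V'^\pi\le V+94Hb$ for every policy $\pi$. For a policy that is greedy with respect to $X^*$, we have $\bar g=0$, so (12) also gives $V'^\pi\ge V-94Hb$. Thus $\|V_{X'}-V\|\le94Hb$.

Finally, $X'-X^*=\gamma\xi+\gamma\mathbf P'(V_{X'}-V)$, and (8) gives
$$\|\xi\|\le(p+N^{-1/2})H\sqrt{L/(2n)}\le H\rho\le Hb.\qquad∎$$

### H. The Example in Remark 2

Fix $\lambda$, and take $N=A=R=\beta=\tau=1$. Let the reward be constant, and let the transition be $s\mapsto s+1$ modulo $S$, with $S$ large. Put $\phi=2\pi/S$ and $\gamma=1-\phi^2$, so that $H=\phi^{-2}$.

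The map $F_1$ is affine. Its linear part has the eigenvector $v(s)=e^{\mathrm i\phi s}$, with eigenvalue $f$ given by
$$f=\frac{\gamma(1-p)e^{\mathrm i\phi}}{1-\gamma pe^{\mathrm i\phi}},\qquad 1-f=\frac{1-\gamma e^{\mathrm i\phi}}{1-\gamma pe^{\mathrm i\phi}}.$$
Since $f$ is not real, the Jacobian of $G$ is not symmetric, so $G$ is not a gradient. As $S\to\infty$, we have $|1-f|=\Theta(\phi)$ and $0<1-|f|=O(\phi^2)$.

Write $Q_c=Q^*+\operatorname{Re}(x_cv)$, starting from $x_0=(1+\lambda)\delta/(1-|f|)$. In round $c$, let the subproblem error be $\delta\operatorname{Re}(vfx_c/|fx_c|)$, which has norm at most $\delta$. Then
$$|x_{c+1}|=|f||x_c|+(1+\lambda)\delta,$$
so $|x_c|=x_0$ for all $c$. Consequently, in every round,
$$\|G(Q_c)\|\ge\frac{(1-p)|1-f|\,x_0}{\sqrt2}=\Omega(\lambda\delta\sqrt H).$$
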